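\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{Two-sided Anti-concentration of $L_p$-Norms of Gaussian Vectors and Gaussian Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of a Gaussian supremum does not determine its concentration function. We ask whether the variances of the same supremum under all Gaussian laws do, and prove that this is so for $L_p$-norms. Up to factors that depend only on $p$, the concentration function of $\|X\|_p$ at scale $\eps$ is the supremum of $e^{-D(Y\|X)}\eps/\sqrt{\Var(\|Y\|_p)+\eps^2}$ over Gaussian $Y$, where $D$ is relative entropy. The formula holds in every dimension and for every covariance, with arbitrary mean if $1<p<\infty$ and mean zero if $p=1$. Neither restriction can be dropped. For centered $X$ it suffices to shrink the covariance in fewer than $\max\{p,2\}$ directions, and all variances involved are explicit. We deduce a variance-based anti-concentration inequality with the optimal exponent $1/\max\{p,2\}$, and extend the dimension-free density bound for Euclidean norms to all $p<\infty$.
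\end{abstract}

\section{Introduction}

A log-concave random variable spreads its mass evenly on the scale of its standard deviation. The supremum of a Gaussian process need not: it can put much of its mass in a far shorter interval. In this paper we show that for $L_p$-norms this happens for one reason only, namely that the norm has a much smaller variance under some nearby Gaussian law.

We measure the spread of a random variable $Z$ by L\'evy's \emph{concentration function}
\[
Q(Z,\eps):=\sup_{z\in\R}\PP\{z\le Z\le z+\eps\},\qquad \eps>0 .
\]
By Chebyshev's inequality, $Q(Z,\eps)$ is at least an absolute constant times
\begin{equation}\label{eq:cheb}
\frac{\eps}{\sqrt{\Var(Z)+\eps^2}} .
\end{equation}
Bobkov and Chistyakov (2015) proved a matching upper bound for log-concave $Z$. Upper bounds on $Q$ for Gaussian suprema are what turns couplings into distributional approximations in high-dimensional statistics (Chernozhukov et al., 2015).

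Giessing (2023) proposed that~\eqref{eq:cheb} is the order of $Q$ for the supremum of the modulus of any centered Gaussian process, whatever its covariance. He had in view structured index sets such as Euclidean balls, and the $\ell_p$-statistics of Giessing and Fan (2023). The proposal does not hold in this generality. Vijaykumar (2026, Section 2.3) showed that it can be off by a factor $\log n$ for the largest of $n$ absolute values. (The step that fails is Lemma 7 of Giessing (2023), since a sum of $s$-concave functions need not even be unimodal.) We show below that for each finite $p$ it can be off by a factor $n^{1/4}$ for the $\ell_p$-norm of an equicorrelated vector.

For the Euclidean norm much is known, because diagonalizing the covariance produces a sum of independent variables. G\"otze et al.\ (2019) bounded the density of $\|X\|_2^2$ in terms of the spectrum. Bobkov et al.\ (2020) found the order of its maximum for centered $X$, and for non-centered $X$ when no eigenvalue dominates. Choudhary and Kuchibhotla (2026) and Zhilova (2026) give further bounds for quadratic forms. For $p\ne2$ there is no such diagonalization. The bounds of Giessing and Fan (2020) rest on the inequality of Carbery and Wright (2001), applied to the polynomial $\|x\|_p^p$ for even $p$, and they are one-sided. To our knowledge, matching lower and upper bounds for all covariances are not known for any $p\neq2$.

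We keep the idea that variances govern anti-concentration, and ask whether it becomes true once the variance may be computed under \emph{any} Gaussian law, at the price of its relative entropy. We prove that it does for all $L_p$-norms with $p<\infty$ (Sections~\ref{sec:main} and~\ref{sec:proof}). The resulting formula gives the best power-type bound that the variance alone can provide, and a spectral condition under which~\eqref{eq:cheb} is the right order after all (Section~\ref{sec:lit}). To make the formula explicit we determine the variance of the $\ell_p$-norm of a Gaussian vector up to constants (Section~\ref{sec:var}).

\section{Anti-concentration inequalities for $L_p$-norms of Gaussian vectors and Gaussian processes}\label{sec:main}

Fix $1\le p<\infty$ and put $q=\max\{p,2\}$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. The same applies to the constants implicit in $\asymp$. We write $|x|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $\sd$ for the standard deviation. Throughout, $g,g_0,g_1,\dots$ are standard normal variables and $G$ is a standard Gaussian vector in $\R^d$ with law $\gamma$. The relative entropy of the law of $Y$ with respect to the law of $X$ is $D(Y\|X)$.

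Call a Gaussian vector \emph{admissible} if $p>1$, or if $p=1$ and the vector is centered. For a Gaussian vector $X$ in $\R^n$ define
\[
\Psi_p(X,\eps):=\sup_Y\, e^{-D(Y\|X)}\,\omega_\eps\big(\sd(\|Y\|_p)\big),\qquad \omega_\eps(s):=\frac{\eps}{\sqrt{s^2+\eps^2}},
\]
where $Y$ ranges over the Gaussian vectors in $\R^n$. Note that $\omega_\eps(s)\asymp\min\{1,\eps/s\}$ and that $\omega_\eps(ts)\le\omega_\eps(s)/t$ for $0<t\le1$. If $X=\mu+LG$ with $L\in\R^{n\times d}$, then for $m\in\R^d$ and $\Gamma\succ0$ we set
\[
Y_{m,\Gamma}=\mu+L(m+\Gamma^{1/2}G),\qquad K(m,\Gamma)=\tfrac12\big(|m|^2+\tr(\Gamma-I)-\log\det\Gamma\big).
\]
Since $K(m,\Gamma)$ is the relative entropy of $N(m,\Gamma)$ with respect to $\gamma$, we have $D(Y_{m,\Gamma}\|X)\le K(m,\Gamma)$.

\begin{theorem}\label{thm:main}
Let $X=\mu+LG$ be an admissible Gaussian vector in $\R^n$. Then, for all $\eps>0$,
\begin{equation}\label{eq:main}
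c\,\Psi_p(X,\eps)\le Q(\|X\|_p,\eps)\le C\,\Psi_p(X,\eps).
\end{equation}
The upper bound holds in the more precise form
\begin{equation}\label{eq:precise}
Q(\|X\|_p,\eps)\le C\sup_{m\in\R^d,\ 0\prec\Gamma\preceq I}e^{-K(m,\Gamma)}\,\omega_\eps\big(\sd(\|Y_{m,\Gamma}\|_p)\big),
\end{equation}
and if $\mu=0$ the supremum may be restricted to $m=0$.
\end{theorem}

\begin{remark}
The choice $Y=X$ gives~\eqref{eq:cheb}. The lower bound holds with an absolute constant for every square-integrable statistic. The upper bound fails for $p=\infty$, and for $p=1$ without centering (Section~\ref{sec:lit}).
\end{remark}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. For $X\sim N(0,\Sigma)$ it becomes a deterministic formula in $\Sigma$. After deleting coordinates that vanish, we may and do assume that $\sigma_i^2:=\Sigma_{ii}>0$ for all $i$. Proposition~\ref{prop:var} below shows that
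\begin{equation}\label{eq:V}
\sd(\|X\|_p)\asymp V_p(\Sigma):=\frac{\big(\sum_{i,j}\Sigma_{ij}^2(\sigma_i\sigma_j)^{p-2}\big)^{1/2}}{\big(\sum_i\sigma_i^p\big)^{1-1/p}} .
\end{equation}
Let $\mathcal G_p=\{\Gamma\in\R^{n\times n}: 0\prec\Gamma\preceq I,\ \mathrm{rank}(I-\Gamma)<q\}$ and $\Sigma_\Gamma=\Sigma^{1/2}\Gamma\Sigma^{1/2}$. When $p\le2$, a matrix in $\mathcal G_p$ shrinks at most one direction.

\begin{corollary}\label{cor:rank}
Let $X\sim N(0,\Sigma)$. Then, for all $\eps>0$,
\[
Q(\|X\|_p,\eps)\asymp\sup_{\Gamma\in\mathcal G_p}\frac{\eps\sqrt{\det\Gamma}}{\sqrt{V_p(\Sigma_\Gamma)^2+\eps^2}} .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
We first observe that, for $0<t\le1$,
\begin{equation}\label{eq:mono}
t\Sigma\preceq\widetilde\Sigma\preceq\Sigma\quad\Longrightarrow\quad V_p(\widetilde\Sigma)\ge t^{q/2}V_p(\Sigma).
\end{equation}
Indeed, the squared numerator in~\eqref{eq:V} is $\tr(\Omega\Sigma\Omega\Sigma)$ with $\Omega=\mathrm{diag}(\sigma_i^{p-2})$. This is monotone in each of the positive semidefinite matrices $\Omega$ and $\Sigma$, and $\widetilde\Omega\succeq t^{(q-2)/2}\Omega$. The denominator is no larger for $\widetilde\Sigma$ than for $\Sigma$.

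Apply Theorem~\ref{thm:main} with $L=\Sigma^{1/2}$. If $\Gamma$ has eigenvalues $t_j\in(0,1]$, then $e^{-2K(0,\Gamma)}=\prod_j t_je^{1-t_j}$, and $t_j\le t_je^{1-t_j}\le\min\{1,et_j\}$. The first inequality and~\eqref{eq:V} give the lower bound. The second inequality and~\eqref{eq:mono} show that $\Gamma_1=\min\{I,e\Gamma\}$, defined spectrally, satisfies
\[
e^{-K(0,\Gamma)}\omega_\eps(V_p(\Sigma_\Gamma))\le e^{q/2}\sqrt{\det\Gamma_1}\;\omega_\eps(V_p(\Sigma_{\Gamma_1})).
\]
If $\Gamma_1\notin\mathcal G_p$, let $t$ be its $\lceil q\rceil$-th smallest eigenvalue and put $\Gamma_2=\min\{I,\Gamma_1/t\}\in\mathcal G_p$. Then $\det\Gamma_1\le t^q\det\Gamma_2$ and $t\Gamma_2\preceq\Gamma_1\preceq\Gamma_2$. By~\eqref{eq:mono}, replacing $\Gamma_1$ by $\Gamma_2$ does not decrease the right side of the last display. Now use~\eqref{eq:precise}.
\end{proof}

Because the constants do not depend on the dimension, Theorem~\ref{thm:main} passes to processes.

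\begin{theorem}\label{thm:process}
Let $X$ be a Gaussian random element of a separable $L_p$ space, centered if $p=1$. Then~\eqref{eq:main} holds, where $Y$ in the definition of $\Psi_p$ ranges over the Gaussian random elements of that space.
\end{theorem}

\begin{remark}
The covariance may be degenerate, so the result covers every norm that embeds isometrically in $L_p$. For $p=1$ this includes the supremum of a centered Gaussian linear process over any origin-symmetric zonoid, for instance a sum of Euclidean norms of blocks of coordinates.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
Averaging over finer and finer finite families of disjoint sets gives linear contractions $\pi_k$ that converge pointwise to the identity and whose ranges are isometric to spaces $\ell_p^{n_k}$. By dominated convergence, $\delta_k^2:=\E\|X-\pi_kX\|_p^2\to0$. Hence
\[
Q(\|\pi_kX\|_p,\eps/2)-o(1)\le Q(\|X\|_p,\eps)\le Q(\|\pi_kX\|_p,2\eps)+o(1).
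\]
Since $\omega_{2\eps}\le2\omega_\eps$, it suffices by Theorem~\ref{thm:main} to show that $\Psi_p(\pi_kX,\eps)\to\Psi_p(X,\eps)$.

For every Gaussian $Y$ we have $D(\pi_kY\|\pi_kX)\le D(Y\|X)$ and $\sd(\|\pi_kY\|_p)\to\sd(\|Y\|_p)$. Thus $\liminf_k\Psi_p(\pi_kX,\eps)\ge\Psi_p(X,\eps)>0$.

Conversely, let $Y_k$ attain $\Psi_p(\pi_kX,\eps)$ up to $1/k$. By the bound just proved, $D(Y_k\|\pi_kX)\le K_0$ for some $K_0<\infty$ and all large $k$. Gaussian regression gives $X=a_k(\pi_kX)+X_k^\perp$ with $a_k$ affine and $X_k^\perp$ independent of $\pi_kX$. Take $Y_k$ independent of $X_k^\perp$ and put $\widehat Y_k=a_k(Y_k)+X_k^\perp$. This element is Gaussian, $\pi_k\widehat Y_k=Y_k$, and $D(\widehat Y_k\|X)=D(Y_k\|\pi_kX)$. If $\delta_k>0$, Fernique's theorem gives $\E\exp(c\|X-\pi_kX\|_p^2/\delta_k^2)\le2$. The entropy inequality $\E f(Y)\le D(Y\|X)+\log\E e^{f(X)}$ then yields
\[
\E\|\widehat Y_k-Y_k\|_p^2\le C(K_0+1)\delta_k^2 ,
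\]
and this is trivially true if $\delta_k=0$. So $\sd(\|\widehat Y_k\|_p)-\sd(\|Y_k\|_p)\to0$, and $\limsup_k\Psi_p(\pi_kX,\eps)\le\Psi_p(X,\eps)$.
\end{proof}

Let $M(Z)=\sup_{\eps>0}Q(Z,\eps)/\eps$. This is the essential supremum of the density of $Z$, and it is infinite if $Z$ has no bounded density.

\begin{corollary}\label{cor:mode}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:process},
\[
M(\|X\|_p)\asymp\sup_{Y:\,D(Y\|X)<\infty}\frac{e^{-D(Y\|X)}}{\sd(\|Y\|_p)},
\]
where $Y$ is Gaussian. If $X\sim N(0,\Sigma)$, then $M(\|X\|_p)\asymp\sup_{\Gamma\in\mathcal G_p}\sqrt{\det\Gamma}/V_p(\Sigma_\Gamma)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mode}]
Divide the bounds in~\eqref{eq:main} and Corollary~\ref{cor:rank} by $\eps$, and take the supremum over $\eps$.
\end{proof}

\section{Recovering and extending earlier results}\label{sec:lit}

In this section $X\sim N(0,\Sigma)$ and $Z=\|X\|_p$, unless stated otherwise. We first ask how much of the inequality of Giessing (2023) survives if only $\Var(Z)$ may be used.

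\begin{corollary}\label{cor:holder}
For all $\eps>0$,
\[
Q(Z,\eps)\le C\Big(\frac{\eps}{\sd(Z)}\Big)^{1/q}.
\]
Moreover, the distribution function $F$ and the density $f$ of $Z$ satisfy $f\le CF^{1-q}/\sd(Z)$ almost everywhere on $\{F>0\}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Let $t$ be the smallest eigenvalue of $\Gamma\in\mathcal G_p$. Then $\det\Gamma\le t$, and~\eqref{eq:mono} gives
\[
\omega_\eps(V_p(\Sigma_\Gamma))\le\big(\eps/V_p(\Sigma_\Gamma)\big)^{1/q}\le t^{-1/2}\big(\eps/V_p(\Sigma)\big)^{1/q}.
\]
The first claim follows from Corollary~\ref{cor:rank}. In particular $F$ is continuous. It is also log-concave (Pr\'ekopa, 1973), hence absolutely continuous. If $\vartheta=F'(z)/F(z)>0$, log-concavity gives $F(z-1/\vartheta)\le F(z)/e$. Therefore $F(z)\le 2Q(Z,1/\vartheta)\le C(\vartheta\,\sd(Z))^{-1/q}$, which rearranges to the second claim.
\end{proof}

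Thus the density is at most $C/\sd(Z)$ above the median, for every covariance. This is the range in which critical values of tests lie. For even $p$, the first claim corresponds to the inequality of Carbery and Wright (2001) for the polynomial $Z^p$.

The exponent $1/q$ is optimal for every $p$. For $X=(g_0,n^{-1/p}g_1,\dots,n^{-1/p}g_n)$ with independent coordinates, $Z$ converges in mean square to $(|g_0|^p+\E|g|^p)^{1/p}$. The concentration function of this limit is at least $c\,\eps^{1/p}$ for $\eps\le1$, so the exponent cannot exceed $1/p$. Formula~\eqref{eq:equi} below, with $\rho=1/2$ and $n\to\infty$, shows that it cannot exceed $1/2$.

Next, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the matrix $\big((\sigma_i\sigma_j)^{p/2-1}\Sigma_{ij}\big)_{i,j}$, and put $\Lambda_k=(\sum_{j\ge k}\lambda_j^2)^{1/2}$.

\begin{corollary}\label{cor:spec}
Suppose that $\Lambda_{\lceil q\rceil}>0$, and let $\theta_k=\min\{1,q-k+1\}$. Then
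\[
M(Z)\le\frac{C}{\sd(Z)}\prod_{k=1}^{\lceil q\rceil}\Big(\frac{\Lambda_1}{\Lambda_k}\Big)^{\theta_k/2}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
Write the rows of $\Sigma^{1/2}$ as $\sigma_iu_i^\top$ with $|u_i|=1$. The matrix $A=\sum_i\sigma_i^pu_iu_i^\top$ has eigenvalues $\lambda_j$. Fix $\Gamma\in\mathcal G_p$ with eigenvalues $t_1\le t_2\le\dots$, put $v_i=\Gamma^{1/2}u_i$, and define $\delta\in(0,1]$ by
\[
\delta\Lambda_1=\|\Gamma^{1/2}A\Gamma^{1/2}\|_F=\Big\|\sum_i\sigma_i^pv_iv_i^\top\Big\|_F .
\]
Let $J=\{i:|v_i|^2<\delta/(4q)\}$. For $i\in J$ we have $\langle(I-\Gamma)u_i,u_i\rangle\ge1/2$, so
\[
\sum_{i\in J}\sigma_i^p\le2\,\tr(A(I-\Gamma))\le2q\Lambda_1 .
\]
It follows that $\|\sum_{i\notin J}\sigma_i^pv_iv_i^\top\|_F\ge\delta\Lambda_1/2$. The numerator of $V_p(\Sigma_\Gamma)$ is $\|\sum_i\sigma_i^p|v_i|^{p-2}v_iv_i^\top\|_F$, and $|v_i|^{p-2}\ge c\,\delta^{(q-2)/2}$ for $i\notin J$. Hence $V_p(\Sigma_\Gamma)\ge c\,\delta^{q/2}V_p(\Sigma)$.

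On the other hand, $\Gamma\succeq t_kP_k$ for an orthogonal projection $P_k$ of corank $k-1$. By eigenvalue interlacing, $\delta\Lambda_1\ge t_k\|P_kAP_k\|_F\ge t_k\Lambda_k$. Since $\sum_{k\le\lceil q\rceil}\theta_k=q$,
\[
\det\Gamma\le\prod_{k\le\lceil q\rceil}t_k^{\theta_k}\le\delta^q\prod_{k\le\lceil q\rceil}(\Lambda_1/\Lambda_k)^{\theta_k}.
\]
Insert both estimates in Corollary~\ref{cor:mode}.
\end{proof}

So~\eqref{eq:cheb} is the correct order of $Q(Z,\eps)$ at all scales whenever $\Lambda_{\lceil q\rceil}$ is comparable to $\Lambda_1$. For $1\le p\le2$ the corollary reads
\[
M(Z)\le C\,\frac{(\sum_i\sigma_i^p)^{1-1/p}}{\sqrt{\Lambda_1\Lambda_2}} .
\]
At $p=2$ this is the counterpart for the norm of the bound $M(Z^2)\le C/\sqrt{\Lambda_1\Lambda_2}$ of G\"otze et al.\ (2019).

Corollary~\ref{cor:rank} can be evaluated completely for the equicorrelated model. Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho\le1/2$ and $n\ge6q$, and set $Z_n=n^{-1/p}\|X\|_p$. By~\eqref{eq:V}, $\sd(Z_n)\asymp n^{-1/2}+\rho$. We claim that
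\begin{equation}\label{eq:equi}
Q(Z_n,\eps)\asymp\frac{\eps}{\sqrt{(\eps+n^{-1/2})(\eps+n^{-1/2}+\rho)}},\qquad\text{so that}\quad M(Z_n)\,\sd(Z_n)\asymp\sqrt{1+\rho\sqrt n}.
\end{equation}
To see this, let $\Gamma\in\mathcal G_p$ have smallest eigenvalue $t$. Since $\Sigma\succeq I/2$ and $\Sigma-\Sigma_\Gamma$ has rank less than $q$, each principal $j\times j$ submatrix of $\Sigma_\Gamma$ has at least $j-q$ eigenvalues that are at least $1/2$. Comparing traces shows that at most $2q$ diagonal entries of $\Sigma_\Gamma$ are below $1/4$. The submatrix on the remaining indices has Frobenius norm at least $c\sqrt n$, and also at least $c\,t\rho n$ because $\Sigma_\Gamma\succeq t\rho\mathbf 1\mathbf 1^\top$. Thus $n^{-1/p}V_p(\Sigma_\Gamma)\ge c(n^{-1/2}+t\rho)$, while $\det\Gamma\le t$. Both bounds are attained up to constants by $\Gamma=I-(1-t)\mathbf 1\mathbf 1^\top/n$. Hence $Q(Z_n,\eps)\asymp\sup_{0<t\le1}\eps\sqrt t/(\eps+n^{-1/2}+t\rho)$, which is~\eqref{eq:equi}.

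Finally, we show that the cases excluded from Theorem~\ref{thm:main} must be excluded. For $p=\infty$ we use a variant of the example of Vijaykumar (2026). Let $X^n=(g_0,g_1/b_n,\dots,g_n/b_n)$ with independent coordinates and $b_n=\sqrt{2\log n}$. Then $\|X^n\|_\infty\to\max\{|g_0|,1\}$ in probability, so
\[
\liminf_n Q(\|X^n\|_\infty,\eps)\ge\PP\{|g|<1\}\qquad\text{for every }\eps>0 .
\]
Suppose that $Y^n$ is Gaussian with $D(Y^n\|X^n)\le K$. By the entropy inequality, the largest of its last $n$ moduli still tends to $1$ in probability. The mean and variance of its first coordinate stay in a compact subset of $\R\times(0,\infty)$ that depends only on $K$. Fatou's lemma gives $\liminf_n\sd(\|Y^n\|_\infty)\ge s(K)>0$. Consequently $\limsup_n\Psi_\infty(X^n,\eps)\le\max\{e^{-K},\eps/s(K)\}$, which can be made arbitrarily small. For $p=1$, the non-centered vector $X=(g+1,g-1)$ has $\|X\|_1=2\max\{|g|,1\}$. This variable has an atom, whereas $\Psi_1(X,\eps)\to0$ as $\eps\to0$ by the same compactness argument.

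\section{Matching bounds on the variance of $\ell_p$-norms of Gaussian vectors}\label{sec:var}

For the standard Gaussian vector, the variance of the $\ell_p$-norm was determined by Paouris et al.\ (2017) and Lytova and Tikhomirov (2017), including its dependence on $p$. Giessing and Fan (2023) give lower bounds for anisotropic vectors. We need matching bounds for fixed $p$ and every admissible vector. As in Breuer and Major (1983), we dominate the higher Hermite terms by the quadratic one.

Let $X=\mu+LG$ with $L\ne0$, and write the rows of $L$ as $\sigma_iu_i^\top$ with $\sigma_i\ge0$ and $|u_i|=1$. Define
\begin{equation}\label{eq:data}
\begin{gathered}
S(x)=\|\mu+Lx\|_p^p,\qquad N=(\E S(G))^{1/p},\qquad b=\E[G\,S(G)],\\
w_i=\sigma_i^2(\mu_i^2+\sigma_i^2)^{p/2-1},\qquad A=\sum_iw_iu_iu_i^\top .
\end{gathered}
\end{equation}
Sums with weights $w_i$ run over the indices with $\sigma_i>0$. We write $\|\xi\|_{L^r}=(\E|\xi|^r)^{1/r}$.

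\begin{proposition}\label{prop:var}
Let $X$ be admissible and $Z=\|X\|_p$. Then
\[
\sd(Z)\asymp\inf_{z\in\R}\|Z-z\|_{L^{3/2}}\asymp\frac{|b|+\|A\|_F}{N^{p-1}} .
\]
\end{proposition}

If $\mu=0$, then $b=0$ and we obtain~\eqref{eq:V}. The proof uses the following normal form, which is the only place where admissibility enters. For a convex function $\varphi$, let $\varphi'$ be its right derivative and $\varphi^\tau(x)=\E\varphi(x+\tau g)$.

\begin{lemma}\label{lem:form}
If $X$ is admissible, then $S(x)=S_0(x)+\sum_iw_i\varphi_i(\langle u_i,x\rangle)$, where $S_0$ is affine and each $\varphi=\varphi_i$ is a convex function with the following properties.
\begin{itemize}
\item[(i)] $c\min\{x^2,|x|^p\}\le\varphi(x)\le C\max\{x^2,|x|^p\}$.
\item[(ii)] $|\varphi'(x)|\le C(1+|x|)^q$.
\item[(iii)] If $0<\tau_0\le\tau\le1$, then $c\,\mathbf 1\{|x|\le1\}\le(\varphi^\tau)''(x)\le C(1+|x|)^q$, with constants that also depend on $\tau_0$.
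\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
If $p=1$, then $w_i=\sigma_i$ and we take $\varphi_i(x)=|x|$. If $p>1$, consider the Taylor remainder
\[
r_p(a,x)=|a+x|^p-|a|^p-p\,\mathrm{sgn}(a)|a|^{p-1}x .
\]
For $x\ne0$ we have $r_p(a,x)\asymp x^2(|a|+|x|)^{p-2}$. For $|a|\ge2|x|$ this is Taylor's formula. For $|a|\le2|x|$ it follows by homogeneity, since $r_p(\cdot,1)$ is continuous and positive on $[-2,2]$. Take $a=\mu_i/\sigma_i$ and $\varphi_i(x)=(1+a^2)^{1-p/2}r_p(a,x)$. Then $|\mu_i+\sigma_ix|^p-w_i\varphi_i(x)$ is affine. Property (i) holds because $(|a|+|x|)/(|a|+1)$ lies between $1$ and $|x|$.

Since $\varphi$ is convex and non-negative, $|\varphi'(x)|\le\max\{\varphi(x-1),\varphi(x+1)\}$, which gives (ii). The upper bound in (iii) follows from $(\varphi^\tau)''(x)=\tau^{-1}\E[g\varphi'(x+\tau g)]$. For the lower bound, $(\varphi^\tau)''$ is the convolution of the $N(0,\tau^2)$ density with the positive measure $\varphi''$. As $\varphi(0)=0$, this measure gives $[-1,1]$ mass at least $\varphi(1)+\varphi(-1)\ge c$.
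\end{proof}

We also use hypercontractivity (Janson, 1997, Chapter 5): if $\Pi$ is a polynomial of degree at most two in Gaussian variables, then
\begin{equation}\label{eq:hyper}
\|\Pi\|_{L^r}\le(r-1)\|\Pi\|_{L^2},\qquad r\ge2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $a_{ik}$ be the coefficients of $\varphi_i$ in the orthonormal Hermite basis. By Lemma~\ref{lem:form}, $\sum_ka_{ik}^2\le C$ and $a_{i2}=(\varphi_i^1)''(0)/\sqrt2\ge c$. The projection of $S(G)$ on the first chaos is $\langle b,G\rangle$, and $\|A\|_F^2=\sum_{i,j}w_iw_j\langle u_i,u_j\rangle^2$. Hence
\[
\Var(S(G))=|b|^2+\sum_{i,j}w_iw_j\sum_{k\ge2}a_{ik}a_{jk}\langle u_i,u_j\rangle^k\le|b|^2+C\|A\|_F^2 .
\]
Since $|Z-N|\le|Z^p-N^p|/N^{p-1}$, we get $\inf_z\|Z-z\|_{L^{3/2}}\le\sd(Z)\le C(|b|+\|A\|_F)/N^{p-1}$.

For the converse, let $\Pi$ be the projection of $S(G)$ on the sum of the first and second chaos. Then $\|\Pi\|_{L^2}^2\ge|b|^2+c\|A\|_F^2$. Minkowski's inequality over the coordinates gives $\|S(G)\|_{L^6}\le CN^p$, so $\|(Z+N)^{p-1}\|_{L^6}\le CN^{p-1}$. By $\E Z\le N$, H\"older's inequality and~\eqref{eq:hyper},
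\begin{align*}
\|\Pi\|_{L^2}^2=\E\big[(Z^p-(\E Z)^p)\Pi\big]&\le p\,\|Z-\E Z\|_{L^{3/2}}\|(Z+N)^{p-1}\|_{L^6}\|\Pi\|_{L^6}\\
&\le CN^{p-1}\|Z-\E Z\|_{L^{3/2}}\|\Pi\|_{L^2}.
\end{align*}
Finally, $\|Z-\E Z\|_{L^{3/2}}\le2\|Z-z\|_{L^{3/2}}$ for every $z$.
\end{proof}

The comparison with a lower moment makes the variance stable under small changes of the law.

\begin{proposition}\label{prop:stable}
Let $|h|\le1/8$, and let $H$ be symmetric with $\|H\|_F\le1/8$. If $X=\mu+LG$ and $Y=Y_{h,I+H}$ are admissible, then $\sd(\|Y\|_p)\le C\,\sd(\|X\|_p)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\psi$ be the density of $N(h,I+H)$ with respect to $\gamma$. In an eigenbasis of $H$, with eigenvalues $e_j$, a Gaussian integral gives
\[
\E\psi(G)^4=\prod_j(1+e_j)^{-3/2}(1-3e_j)^{-1/2}\exp\Big(\frac{6h_j^2}{1-3e_j}\Big).
\]
The logarithm of the $j$-th factor is $O(e_j^2+h_j^2)$, so $\E\psi(G)^4\le C$. With $z=\E\|X\|_p$, H\"older's inequality gives
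\[
\E\big|\|Y\|_p-z\big|^{3/2}=\E\Big[\psi(G)\big|\|X\|_p-z\big|^{3/2}\Big]\le C\,\Var(\|X\|_p)^{3/4}.
\]
Apply Proposition~\ref{prop:var} to $Y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Heuristics}

The lower bound is a change of measure. For the upper bound, let $F$ be the distribution function of $\|X\|_p$. Given $z$, we must find a Gaussian law that accounts for the mass just below $z$. We condition $G$ on $\{\|X\|_p\le z\}$ and take the Gaussian law $N(m,\Gamma)$ with the same mean and covariance. The Pythagorean identity for relative entropy (Csisz\'ar, 1975) gives
\[
F(z)=e^{-K(m,\Gamma)}e^{-\Delta},
\]
where $\Delta$ measures how far the conditioned law is from being Gaussian. We do not try to bound $\Delta$. The factor $e^{-\Delta}$ absorbs any loss that is polynomial in it.

Since $F$ is log-concave, an upper bound on $F'(z)/F(z)$ follows from a \emph{lower} bound on $F$ further to the left. So we look for a second Gaussian law, not far from $N(m,\Gamma)$, under which the mean of the norm lies below $z$ by a fixed fraction of $\sd(\|Y_{m,\Gamma}\|_p)$.

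To construct it, we split the space according to the size of the curvature matrix $A$. In the few directions of large curvature, the conditioned law has a definite spread, so contracting these directions lowers the mean. In the other directions we replace the conditioned law by a Gaussian one. The cost of this replacement is controlled by Talagrand's transportation inequality, and it is smaller than the gain. Transportation inequalities play a related role in mean-field approximation (Eldan, 2018).

\subsection{Details}

We carry out this plan in three propositions. The first is the lower bound.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c_0>0$ such that, for all Gaussian vectors $X,Y$ in $\R^n$ and all Borel functions $f$ with $\E f(Y)^2<\infty$,
\[
Q(f(X),\eps)\ge c_0\,e^{-D(Y\|X)}\,\omega_\eps(\sd(f(Y))).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
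We may assume that $D=D(Y\|X)<\infty$. Then the two laws are equivalent, and the logarithm $\mathcal L$ of the density of $Y$ with respect to $X$ is a polynomial of degree at most two on their common support. Let $\zeta=\mathcal L(Y)-D$, which is centered. H\"older's inequality and~\eqref{eq:hyper} with $r=4$ give $(\E|\zeta|)^2\ge\E\zeta^2/81$. Also $(\E|\zeta|)^2=4(\E\zeta_-)^2\le4\,\E\zeta^2\,\PP\{\zeta\le0\}$. Hence $\PP\{\zeta\le0\}\ge1/324$, which is also true if $\zeta=0$.

Let $s=\sd(f(Y))$. By Chebyshev's inequality, the event $\{\zeta\le0,\ |f(Y)-\E f(Y)|\le26s\}$ has probability at least $1/648$. So some closed interval $\mathcal I$ of length $\eps$ satisfies
\[
\PP\{f(Y)\in\mathcal I,\ \mathcal L(Y)\le D\}\ge\frac1{648(1+52s/\eps)} .
\]
The claim follows because $\PP\{f(X)\in\mathcal I\}=\E[e^{-\mathcal L(Y)}\mathbf 1\{f(Y)\in\mathcal I\}]$.
\end{proof}

The upper bound uses the following classical facts.
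\begin{itemize}
\item[(F1)] If $f:\R^d\to\R$ is convex, then $z\mapsto\PP\{f(G)\le z\}$ is log-concave. Linear images of log-concave random vectors are log-concave (Pr\'ekopa, 1973).
\item[(F2)] A log-concave random variable $\eta$ with mean zero and variance one has $\E|\eta|^r\le C_r$ for all $r\ge1$ (Borell, 1974). By the Paley--Zygmund inequality, it also has $\PP\{|\eta|\ge1/2\}\ge c$.
\item[(F3)] The covariance of $G$ conditioned on a convex set of positive measure is at most $I$ (Brascamp and Lieb, 1976).
\item[(F4)] If $f$ is convex and $f(G)$ is integrable, then $\PP\{f(G)\le\E f(G)\}\ge1/2$ (Kwapie\'n, 1994).
\item[(F5)] Every random vector $W$ can be coupled with $G$ so that $\E|W-G|^2\le2D(W\|G)$ (Talagrand, 1996).
\end{itemize}

The second proposition is the main step. It says that for every isotropic log-concave law there is a Gaussian law under which the mean of $S$ is smaller by a fixed fraction of a standard deviation.

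\begin{proposition}\label{prop:key}
Let $X$ be admissible, with $S,b,A$ as in~\eqref{eq:data}. Let $W$ be a log-concave random vector in $\R^d$ with mean zero, identity covariance and $\Delta:=D(W\|G)<\infty$. Then there are a vector $h$ and a symmetric matrix $T$ with
\[
|h|\le1,\qquad cI\preceq T\preceq I,\qquad\|I-T\|_F^2\le C(1+\Delta),
\]
such that
\[
\E S(h+TG)\le\E S(W)-c\,(|b|+\|A\|_F).
\]
\end{proposition}

The proof needs two lemmas, which share the following notation. For a threshold $\lambda>0$, let $P$ be the orthogonal projection on the span of the eigenvectors of $A$ with eigenvalues at least $\lambda$, and let $P^\perp=I-P$. Put
\[
B=\min\{I,A/\lambda\}=P+AP^\perp/\lambda,\qquad\kappa=\tr(AB),
\]
and
\[
\alpha_i=|Pu_i|,\qquad\tau_i=|P^\perp u_i|,\qquad\beta_i^2=\langle AP^\perp u_i,u_i\rangle/\lambda .
\]
Then $\alpha_i^2+\tau_i^2=1$ and $\beta_i^2\le\tau_i^2$, and
\begin{equation}\label{eq:kappa}
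\kappa=\sum_iw_i(\alpha_i^2+\beta_i^2),\qquad\|AP^\perp\|_F^2=\lambda\sum_iw_i\beta_i^2\le\lambda\kappa .
\end{equation}

Apply (F5) in the range of $P^\perp$ to the conditional law of $P^\perp W$ given $PW$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). By the chain rule for relative entropy, we obtain a standard Gaussian vector $G^\perp$ in the range of $P^\perp$ that is independent of $PW$ and satisfies $\E|P^\perp W-G^\perp|^2\le2\Delta$. Set $\widetilde W=PW+G^\perp$. Then
\[
\langle u_i,\widetilde W\rangle=\alpha_i\eta_i+\tau_ig_i,
\]
where $\eta_i=\langle Pu_i,W\rangle/\alpha_i$ satisfies (F2) and $g_i=\langle u_i,G^\perp\rangle/\tau_i$ is standard normal. A term with coefficient zero is omitted.

\begin{lemma}\label{lem:transport}
$\E S(W)\ge\E S(\widetilde W)-C\sqrt{\Delta\lambda\kappa}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
The vector $W-\widetilde W$ is centered and lies in the range of $P^\perp$. Let
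\[
\Xi=\sum_iw_i\,\varphi_i'(\alpha_i\eta_i+\tau_ig_i)\,P^\perp u_i .
\]
By convexity of the $\varphi_i$, for every deterministic vector $x_0$,
\[
\E S(W)-\E S(\widetilde W)\ge\E\langle\Xi-x_0,W-\widetilde W\rangle\ge-\sqrt{2\Delta}\,\big(\E|\Xi-x_0|^2\big)^{1/2}.
\]
It remains to find $x_0$ with $\E|\Xi-x_0|^2\le C\lambda\kappa$.

Write $\varphi_i'(\alpha_i\eta_i+\tau_ig_i)=d_i+\xi_i+\zeta_i$ as follows. If $\tau_i^2<1/2$, set $d_i=\zeta_i=0$. If $\tau_i^2\ge1/2$, set
\[
d_i=(\varphi_i^{\tau_i})'(0),\qquad\xi_i=(\varphi_i^{\tau_i})'(\alpha_i\eta_i)-d_i .
\]
In both cases $\E\xi_i^2\le C\alpha_i^2$. In the first case this follows from Lemma~\ref{lem:form}(ii), (F2) and $\alpha_i^2>1/2$. In the second it follows from Lemma~\ref{lem:form}(iii) and (F2). Moreover, $\E[\zeta_i\mid PW]=0$ and $\E\zeta_i^2\le C$. Take $x_0=\sum_iw_id_iP^\perp u_i$.

Every unit vector $v$ in the range of $P^\perp$ has $\sum_iw_i\langle u_i,v\rangle^2=\langle Av,v\rangle\le\lambda$. So Cauchy--Schwarz and~\eqref{eq:kappa} give
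\[
\E\Big|\sum_iw_i\xi_iP^\perp u_i\Big|^2\le\lambda\sum_iw_i\E\xi_i^2\le C\lambda\kappa .
\]
Now let $\tau_i^2,\tau_j^2\ge1/2$. Given $PW$, the variables $\zeta_i$ and $\zeta_j$ are centered functions of $g_i$ and $g_j$, respectively. By the Hermite expansion, their conditional correlation is at most $|\E g_ig_j|\le2|\langle P^\perp u_i,u_j\rangle|$ in absolute value. Hence $|\E\zeta_i\zeta_j|\le C|\langle P^\perp u_i,u_j\rangle|$, and this also holds when $\zeta_i$ or $\zeta_j$ is zero. Therefore
\[
\E\Big|\sum_iw_i\zeta_iP^\perp u_i\Big|^2\le C\sum_{i,j}w_iw_j\langle P^\perp u_i,u_j\rangle^2=C\|AP^\perp\|_F^2\le C\lambda\kappa .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gain}
Let $e_0=\E S((I-B)G)$. Then $\E S(\widetilde W)\ge e_0+c\kappa$ and $\E S(G)\le e_0+C\kappa$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
All three vectors are centered, so the affine part $S_0$ plays no role. Fix $i$, drop it from the notation, and let $\chi(s)=\E\varphi(\sqrt s\,g)$. We first show that
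\begin{equation}\label{eq:alpha}
\E\varphi(\alpha\eta+\tau g)\ge\chi(\tau^2)+c\,\alpha^2 .
\end{equation}
If $\tau\le1/2$, then $\alpha\ge1/2$. Jensen's inequality, Lemma~\ref{lem:form}(i) and (F2) then give $\E\varphi(\alpha\eta+\tau g)\ge\E\varphi(\alpha\eta)\ge c$, whereas $\chi(\tau^2)\le C\tau$. So~\eqref{eq:alpha} holds for all $\tau\le\tau_0$, where $\tau_0>0$ depends only on $p$. For $\tau\ge\tau_0$, Lemma~\ref{lem:form}(iii) gives
\[
\varphi^\tau(x)\ge\chi(\tau^2)+(\varphi^\tau)'(0)\,x+c\min\{x^2,1\}.
\]
Put $x=\alpha\eta$ and take expectations. Since $\E\eta=0$ and $\E\min\{\alpha^2\eta^2,1\}\ge c\alpha^2$, we obtain~\eqref{eq:alpha}.

Next, $\chi'(s)=\frac12(\varphi^{\sqrt s})''(0)$. Thus $\chi$ is non-decreasing, and $\chi'\ge c$ on $[1/4,1]$. Also
\[
|(I-B)u|^2\le\langle(I-B)u,u\rangle=\tau^2-\beta^2 .
\]
If $\tau^2\ge1/2$, then $\tau^2-\beta^2/2\ge1/4$, and so $\chi(\tau^2)-\chi(|(I-B)u|^2)\ge c\beta^2$. If $\tau^2<1/2$, this difference is non-negative and $\beta^2\le\alpha^2$. In both cases~\eqref{eq:alpha} yields
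\[
\E\varphi(\langle u,\widetilde W\rangle)\ge\E\varphi(\langle u,(I-B)G\rangle)+c(\alpha^2+\beta^2).
\]
Summing with the weights $w_i$ and using~\eqref{eq:kappa} proves the first claim. For the second, convexity and Gaussian regression give
\[
\E S(G)-e_0\le\sum_iw_i\E\big[\varphi_i'(\langle u_i,G\rangle)\langle u_i,BG\rangle\big]=\sum_iw_i\,\E[g\varphi_i'(g)]\,\langle Bu_i,u_i\rangle\le C\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $r=C_0(1+\Delta)$ with $C_0\ge1$ to be chosen. As $A\neq0$, the ratio $\kappa/\lambda$ decreases continuously from $\infty$ to $0$ as $\lambda$ runs through $(0,\infty)$. Choose $\lambda$ such that $\kappa=r\lambda$. Since $B\preceq A/\lambda$, we have $\|B\|_F^2\le\kappa/\lambda=r$ and $\lambda^2\le\lambda\kappa\le\|A\|_F^2$. The latter implies $B\succeq A/\|A\|_F$, and hence
\begin{equation}\label{eq:kA}
\kappa\ge\|A\|_F .
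\end{equation}
The error term in Lemma~\ref{lem:transport} equals $C\kappa\sqrt{\Delta/r}\le C\kappa/\sqrt{C_0}$. For $C_0$ large enough, depending only on $p$, the two lemmas therefore give constants $0<c_1\le C_1$ with
\begin{equation}\label{eq:two}
\E S(W)\ge e_0+c_1\kappa,\qquad\E S(G)\le e_0+C_1\kappa .
\end{equation}

We consider two candidates. The first is a contraction. Let $\delta=c_1/(2C_1)$ and $T=\delta I+(1-\delta)(I-B)$. Then $\delta I\preceq T\preceq I$ and $\|I-T\|_F^2\le r$. By convexity and~\eqref{eq:two},
\begin{equation}\label{eq:contract}
\E S(TG)\le\delta\,\E S(G)+(1-\delta)e_0\le\E S(W)-c_1\kappa/2 .
\end{equation}
The second is a shift. The function $x\mapsto\E S(x+G)$ has gradient $b$ at the origin. By Lemma~\ref{lem:form}(iii), its Hessian on the unit ball is at most $CA$. If $b\ne0$ and $h=-b/|b|$, then~\eqref{eq:kA} and~\eqref{eq:two} give
\begin{equation}\label{eq:shift}
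\E S(h+G)\le\E S(G)-|b|+C\|A\|_F\le\E S(W)-|b|+C_2\kappa .
\end{equation}
Use~\eqref{eq:shift} if $|b|\ge2C_2\kappa$, and~\eqref{eq:contract} otherwise. In either case the gain is at least $c(|b|+\kappa)$, and~\eqref{eq:kA} completes the proof.
\end{proof}

Before the third proposition we record how $K$ changes under perturbations. For $0\prec\Gamma\preceq I$ let
\[
R(m,\Gamma)=\big(|\Gamma^{1/2}m|^2+\|I-\Gamma\|_F^2\big)^{1/2}.
\]
Given $|h|\le1$ and a symmetric $H$ with $I+H\succeq cI$, put
\begin{equation}\label{eq:prime}
m'=m+\Gamma^{1/2}h,\qquad\Gamma'=\Gamma^{1/2}(I+H)\Gamma^{1/2}.
\end{equation}
Then
\begin{align}
K(m',\Gamma')-K(m,\Gamma)&=\langle\Gamma^{1/2}m,h\rangle-\tfrac12\tr((I-\Gamma)H)+\tfrac12\langle\Gamma h,h\rangle+\tfrac12\big(\tr H-\log\det(I+H)\big)\notag\\
&\le\langle\Gamma^{1/2}m,h\rangle-\tfrac12\tr((I-\Gamma)H)+\tfrac12+C\|H\|_F^2 .\label{eq:dK}
\end{align}

\begin{proposition}\label{prop:local}
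Let $X=\mu+LG$ be admissible with $L\ne0$, and let $F$ be the distribution function of $\|X\|_p$. Suppose that $F(z)>0$, and let $m$ and $\Gamma$ be the mean and covariance of $G$ conditioned on $\{\|X\|_p\le z\}$. Then $0\prec\Gamma\preceq I$, and $m=0$ if $\mu=0$. For all $\eps>0$,
\[
F(z)-F(z-\eps)\le C\,(1+R(m,\Gamma))\,e^{-K(m,\Gamma)}\,\omega_\eps\big(\sd(\|Y_{m,\Gamma}\|_p)\big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $U$ have the conditional law of $G$. The conditioning set is convex, has positive measure, and is symmetric if $\mu=0$. With (F3), this gives the claims on $\Gamma$ and $m$. In particular $Y=Y_{m,\Gamma}$ is admissible. Abbreviate $K=K(m,\Gamma)$ and $R=R(m,\Gamma)$.

The vector $W=\Gamma^{-1/2}(U-m)$ is log-concave with mean zero and identity covariance. Let $\Delta=D(W\|G)$. The log-density of $N(m,\Gamma)$ with respect to $\gamma$ is quadratic, so its mean under the law of $U$ is $K$. Hence
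\begin{equation}\label{eq:pyth}
-\log F(z)=D(U\|G)=K+\Delta .
\end{equation}

Let $S,N,b,A$ be the quantities~\eqref{eq:data} for $Y=(\mu+Lm)+L\Gamma^{1/2}G$, and take $h$ and $T$ from Proposition~\ref{prop:key}. Put
\[
z_1=(\E S(W))^{1/p},\qquad z_2=(\E S(h+TG))^{1/p}.
\]
Since $S(W)=\|\mu+LU\|_p^p\le z^p$, we have $z_1\le z$. Applying (F2) to each coordinate gives $z_1\le CN$. By Propositions~\ref{prop:key} and~\ref{prop:var},
\[
z-z_2\ge z_1-z_2\ge\frac{z_1^p-z_2^p}{p\,z_1^{p-1}}\ge c\,\frac{|b|+\|A\|_F}{N^{p-1}}\ge c\,\sd(\|Y\|_p)=:\eps_0>0 .
\]

We now bound $F(z-\eps_0)$ from below. Define $m',\Gamma'$ by~\eqref{eq:prime} with $H=T^2-I$, so that $\|H\|_F^2\le C(1+\Delta)$. Write $\gamma'=N(m',\Gamma')$, $K'=K(m',\Gamma')$ and $R'=R(m',\Gamma')$. Under $\gamma'$, the convex function $x\mapsto\|\mu+Lx\|_p$ has mean at most $z_2$. By (F4), the set $\mathcal B=\{x:\|\mu+Lx\|_p\le z-\eps_0\}$ has $\gamma'(\mathcal B)\ge1/2$. Under $\gamma'$, the function $\mathcal L=\log(d\gamma'/d\gamma)$ has mean $K'$ and variance $|\Gamma'^{1/2}m'|^2+\frac12\|I-\Gamma'\|_F^2\le R'^2$. Chebyshev's inequality gives
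\begin{equation}\label{eq:left}
F(z-\eps_0)=\int_{\mathcal B}e^{-\mathcal L}\,d\gamma'\ge e^{-K'-2R'}\gamma'\big(\mathcal B\cap\{\mathcal L\le K'+2R'\}\big)\ge\tfrac14e^{-K'-2R'} .
\end{equation}
Since $\Gamma'\preceq\Gamma\preceq I$, we have $R'\le R+1+\|H\|_F$. By~\eqref{eq:dK}, $K'-K\le C(1+R)(1+\Delta)$. Combining these bounds with~\eqref{eq:pyth} and~\eqref{eq:left}, we get
\[
\log F(z)-\log F(z-\eps_0)\le C(1+R)(1+\Delta).
\]

By (F1), $\log F$ is concave. So for $\eps\le\eps_0$,
\[
F(z)-F(z-\eps)\le F(z)\big(\log F(z)-\log F(z-\eps)\big)\le Ce^{-K}e^{-\Delta}(1+\Delta)(1+R)\frac{\eps}{\eps_0}.
\]
As $e^{-\Delta}(1+\Delta)\le1$, this proves the claim for $\eps\le\eps_0$. For $\eps>\eps_0$ use $F(z)\le e^{-K}$.
\end{proof}

It remains to remove the factor $1+R$. We do this by taking one small step from $N(m,\Gamma)$ towards $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}, and the upper bound in~\eqref{eq:main} follows from~\eqref{eq:precise}. To prove~\eqref{eq:precise}, we may assume that $L\ne0$, since otherwise the supremum equals one. Fix $z$ with $F(z)>0$, and keep the notation $m,\Gamma,K,R$ of the last proof. Proposition~\ref{prop:local} gives
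\begin{equation}\label{eq:last}
\PP\{z-\eps\le\|X\|_p\le z\}\le F(z)-F(z-2\eps)\le C(1+R)e^{-K}\omega_\eps\big(\sd(\|Y_{m,\Gamma}\|_p)\big).
\end{equation}
If $R\le1$, this is bounded by the right side of~\eqref{eq:precise}.

If $R>1$, define $m',\Gamma'$ by~\eqref{eq:prime}, this time with
\[
h=-\frac{\Gamma^{1/2}m}{8R},\qquad H=\frac{I-\Gamma}{8R}.
\]
Then $0\prec\Gamma'\preceq\Gamma(2I-\Gamma)\preceq I$, and $m'=0$ if $\mu=0$. By~\eqref{eq:dK}, $K(m',\Gamma')\le K-R/16+C$. Hence
\[
(1+R)e^{-K}\le Ce^{-K(m',\Gamma')} .
\]
Proposition~\ref{prop:stable}, applied with $Y_{m,\Gamma}=(\mu+Lm)+L\Gamma^{1/2}G$ in place of $X$, gives $\sd(\|Y_{m',\Gamma'}\|_p)\le C\,\sd(\|Y_{m,\Gamma}\|_p)$. So the right side of~\eqref{eq:last} is at most
\[
Ce^{-K(m',\Gamma')}\,\omega_\eps\big(\sd(\|Y_{m',\Gamma'}\|_p)\big).
\]
Taking the supremum over $z$ proves~\eqref{eq:precise}.
\end{proof}

\section*{References}
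\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bobkov, S. G. and Chistyakov, G. P. (2015). On concentration functions of random variables. \emph{J. Theoret. Probab.} 28, 976--988.

Bobkov, S. G., Naumov, A. A. and Ulyanov, V. V. (2020). Two-sided inequalities for the density function's maximum of weighted sum of chi-square variables. arXiv:2012.10747.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

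Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

Choudhary, A. and Kuchibhotla, A. K. (2026). On the L\'evy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 1548--1596.

Giessing, A. (2023). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.

Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.

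G\"otze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli} 25, 2538--2563.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces, 9}, 271--272. Birkh\"auser.

Lytova, A. and Tikhomirov, K. (2017). The variance of the $\ell_p^n$-norm of the Gaussian vector, and Dvoretzky's theorem. arXiv:1705.05052.

Paouris, G., Valettas, P. and Zinn, J. (2017). Random version of Dvoretzky's theorem in $\ell_p^n$. \emph{Stochastic Process. Appl.} 127, 3187--3227.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

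Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Zhilova, M. (2026). Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.
\endgroup

\end{document}
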